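# On the overlap of the working sets and the rate of a Jacobi-type algorithm for linearly constrained problems with simple bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** A Jacobi-type decomposition method for smooth problems with one linear equation and bounds is known to converge if every pair of variables lies in one of its working sets. We show that if, in addition, no variable lies in more than $r$ working sets, then the best working set secures at least $1/(2r-1)$ of the decrease predicted by a full projected gradient or Frank–Wolfe step. This holds whatever the number of variables and of working sets, and the factor 2 cannot be lowered. As a consequence, the worst-case guarantee of every 2-design with blocks of size $q$ is within a factor 2 of that of the best adaptive choice of $q$ variables. We extend the bound to $m$ equations, for families covering all sets of $m+1$ variables, with a constant exponential in $m$. Iteration bounds follow under a blockwise Lipschitz condition.

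**Keywords** Decomposition method · Jacobi-type iteration · Rate of convergence · Block design

## 1 Introduction

We are concerned with the problem

$$
\min\ f(x),\qquad x\in\mathcal F=\{x\in\mathbb R^n:\ Ax=b,\ l\le x\le u\},\tag{1}
$$

where $f$ is continuously differentiable, $A\in\mathbb R^{m\times n}$ with $1\le m<n$, and $-\infty\le l<u\le+\infty$. The case $m=1$ covers the training of support vector machines and optimization over a simplex.

For $m=1$, Liuzzi, Palagi and Piacentini [8] proposed the Jacobi-type method `CoJac`. A family of $M$ working sets is fixed in advance. At each iteration a line search is run on every working set, and the new point must be at least as good as the best trial point. They proved stationarity of limit points under the *pairwise inclusion property* (PIP), which asks that each pair of indices lie in some working set. No rate is given in [8], so that analysis does not distinguish between PIP families. Asymptotic convergence of other parallel schemes is established in [9].

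Rates are known when the working set is chosen adaptively. Following the rate certifying pairs of Hush and Scovel [4], List and Simon [7] showed that some set of $m+1$ variables secures $1/n$ of the Frank–Wolfe gap. Tseng and Yun [14] obtained a fraction of the same order for quadratic models, by means of conformal decompositions [13]. Greedy pairs are further analyzed in [1,12], and [12] also treats the best among all sets of a given size. Uniformly random pairs lead to a factor $n^2$ [11]. For problems without bounds, random working sets drawn from a graph are studied in [10].

Applied to a general PIP family, these arguments show that the best working set secures a fraction of order $1/\min\{n,M\}$. That estimate gives no credit for the size of the sets. The lines of a projective plane, for instance, form a PIP family of $n$ sets of size about $\sqrt n$, and the estimate is of the same order as for pairs.

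In this paper we ask how much of the full decrease a PIP family secures, and which feature of the family accounts for it. Our answer is in terms of the *overlap* $r$, the largest number of working sets that share a variable.

- For $m=1$, every PIP family secures the fraction $1/(2r-1)$. If each pair is covered exactly once, the true worst-case fraction lies between $1/(2r-1)$ and $1/r$. For a projective plane it is therefore of order $1/\sqrt n$.
- For $m\ge2$, suppose that every $m+1$ indices lie in some working set and that no $m$ indices lie in more than $r$ of them. Then the fraction is at least $1/(C_mr)$, where $C_m<(2\sqrt e)^m$ does not depend on $n$ or on the entries of $A$.
- Under a blockwise Lipschitz condition, `CoJac` with projected gradient directions obeys the usual bounds of the projected gradient method, with iteration counts multiplied by $O(r)$ for fixed $m$.

To our knowledge these are the first guarantees for arbitrary families of this kind that depend on neither $n$ nor $M$. The usual proofs split a feasible direction into as few elementary vectors as possible. We spread it over all the elementary vectors conformal to it, with weights given by determinants, so that a large working set can carry many of them at once.

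Section 2 fixes the notation and Sect. 3 recalls the algorithm. The main estimate and the rates are in Sect. 4. Section 5 applies them to particular families and examines their sharpness. The more technical proofs are collected in Appendix A.

## 2 Notation and definitions

We write $[n]=\{1,\dots,n\}$. The symbol $\mathbf 1$ denotes the vector of ones, $t\circ d$ the componentwise product, and $\|\cdot\|$ the Euclidean norm. Throughout, $\mathcal W$ is a family of subsets of $[n]$, and $B$ and $T$ denote subsets of $[n]$ with $m$ and $m+1$ elements, respectively.

**Definition 2.1** (*Inclusion property*) The family $\mathcal W$ satisfies IP($m$) if every $T$ is contained in some $W\in\mathcal W$.

Thus IP(1) is the condition PIP of [8].

**Definition 2.2** (*Overlap*) Let $\mathcal W$ satisfy IP($m$). Its overlap is
$$
r=\max_B\,|\{W\in\mathcal W: B\subseteq W\}|.
$$
Its weighted overlap $\rho$ is the least number for which there are weights $\lambda_W\ge0$ with

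$$
\sum_{W\supseteq T}\lambda_W\ge1\quad\text{for all }T,\qquad \sum_{W\supseteq B}\lambda_W\le\rho\quad\text{for all }B.\tag{2}
$$

Unit weights show that $1\le\rho\le r$. The weighted version discounts redundant sets. We put

$$
K=\begin{cases}2\rho-1,& m=1,\\ C_m\,\rho,& m\ge2,\end{cases}\qquad C_m=2^m\sqrt{m^m/m!}<(2\sqrt e)^m.\tag{3}
$$

For $x\in\mathcal F$ and $s\in(0,\infty]$, consider the model
$$
\psi_x(d)=\nabla f(x)^Td+\frac1{2s}\|d\|^2 .
$$
The decrease predicted on $W$ is
$$
\Delta_W(x)=\sup\{-\psi_x(d):\ x+d\in\mathcal F,\ d_i=0\text{ for }i\notin W\}\ge0,
$$
and the full decrease is $\Delta(x)=\Delta_{[n]}(x)$. The point $x$ is stationary exactly when $\Delta(x)=0$.

For $s=\infty$ these numbers are Frank–Wolfe gaps. For finite $s$ the supremum is attained at a unique vector $d_W(x)$, the projected gradient direction on $W$. We abbreviate $d_{[n]}(x)$ to $d(x)$.

**Definition 2.3** (*Efficiency*) The efficiency $\sigma(\mathcal W)$ is the largest $\sigma\in[0,1]$ such that
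$$
\max_{W\in\mathcal W}\Delta_W(x)\ge\sigma\Delta(x)
$$
for every problem (1) with the given $n$ and $m$, every $s$, and every $x\in\mathcal F$ with $\Delta(x)<\infty$.

## 3 The Jacobi-type algorithm

We state the method of [8] with projected gradient directions. Its form does not depend on $m$.

> **Algorithm** `CoJac`
>
> **Data.** $x^0\in\mathcal F$, a family $\mathcal W$, $\gamma,\delta\in(0,1)$ and $s,\beta_u\in(0,\infty)$.
>
> **For** $k=0,1,\dots$
>
> 1. **For each** $W\in\mathcal W$, compute $d=d_W(x^k)$. Let $\beta$ be the largest number in $[0,\beta_u]$ with $x^k+\beta d\in\mathcal F$. Take the first $\alpha$ among $\beta,\delta\beta,\delta^2\beta,\dots$ such that
> $$f(x^k+\alpha d)\le f(x^k)+\gamma\alpha\nabla f(x^k)^Td,$$
> and set $y^k_W=x^k+\alpha d$.
> 2. **Choose** $x^{k+1}\in\mathcal F$ with $f(x^{k+1})\le\min_W f(y^k_W)$.

Rates require a smoothness condition, which we impose only within working sets.

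**Assumption 1** There is $L>0$ such that
$$
f(y)\le f(x)+\nabla f(x)^T(y-x)+\frac L2\|y-x\|^2
$$
whenever $x,y\in\mathcal F$ agree outside some $W\in\mathcal W$.

**Proposition 3.1** *Under Assumption 1, the iterates satisfy*
$$
f(x^k)-f(x^{k+1})\ge c\max_{W\in\mathcal W}\Delta_W(x^k),\qquad c=\gamma\min\Big\{1,\ \beta_u,\ \frac{2\delta(1-\gamma)}{Ls}\Big\}.
$$

*Proof* This is the usual Armijo estimate; see Appendix A. □

## 4 Convergence results

The analysis rests on the following way of sharing a direction among the working sets.

**Proposition 4.1** *Let $\mathcal W$ satisfy IP($m$) and let $Ad=0$. There are vectors $t^W\in\mathbb R^n_+$, $W\in\mathcal W$, with $t^W$ vanishing outside $W$, such that*

$$
A(t^W\circ d)=0\quad\text{for all }W,\qquad \sum_Wt^W=\mathbf 1,\qquad \sum_W\|t^W\|_\infty\le K.\tag{4}
$$

*Proof* See Appendix A. □

The first two conditions say that $d$ is a sum of conformal pieces. The third says that the pieces use, on the whole, little of the room left by the bounds, so they can be stretched without losing feasibility. This gives our main result.

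**Proposition 4.2** *If $\mathcal W$ satisfies IP($m$), then $\sigma(\mathcal W)\ge1/K$. In particular, for $m=1$ and any PIP family with overlap $r$,*
$$
\max_{W\in\mathcal W}\Delta_W(x)\ge\frac{\Delta(x)}{2r-1}\qquad\text{for all }x\in\mathcal F.
$$

*Proof* Let $x+d\in\mathcal F$, take $t^W$ from Proposition 4.1, and put $\tau_W=\|t^W\|_\infty$. If $\tau_W>0$, define $d^W=(t^W\circ d)/\tau_W$. This vector vanishes outside $W$ and satisfies $Ad^W=0$. Each $d^W_i$ lies between $0$ and $d_i$, so $x+d^W\in\mathcal F$.

Write $\psi_x(d)=\sum_i\psi_i(d_i)$. Each $\psi_i$ is convex and vanishes at $0$, so $\psi_i(\theta d_i)\le\theta\psi_i(d_i)$ for $\theta\in[0,1]$. Hence
$$
\tau_W\Delta_W(x)\ge-\tau_W\psi_x(d^W)\ge-\sum_it^W_i\psi_i(d_i).
$$
Summing over the sets with $\tau_W>0$ and using (4), we get $K\max_W\Delta_W(x)\ge-\psi_x(d)$. It remains to take the supremum over $d$. □

The proof applies to any separable convex model that vanishes at the origin. It therefore also covers diagonal scalings and separable convex regularizers.

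We now turn the estimate into rates. Let $f^*=\inf_{\mathcal F}f$, let $X^*$ be the set of minimizers, and put $e_k=f(x^k)-f^*$.

**Proposition 4.3** *Let $\mathcal W$ satisfy IP($m$), let Assumption 1 hold, and let $f^*>-\infty$. For every $k\ge1$, the iterates of* `CoJac` *have the following properties.*

(i) $\displaystyle\min_{0\le j<k}\|d(x^j)\|^2\le\frac{2sKe_0}{ck}$.

(ii) *If $f$ is convex, $X^*\ne\emptyset$, and $\operatorname{dist}(x^j,X^*)\le R$ for all $j$ and some $R>0$, then*
$$
e_k\le\frac{2K\max\{e_0,R^2/s\}}{ck}.
$$

(iii) *If $f$ is convex, $X^*\neq\emptyset$, and $f(x)-f^*\ge\frac\mu2\operatorname{dist}(x,X^*)^2$ on $\mathcal F$ for some $\mu>0$, then*
$$
e_k\le\Big(1-\frac{c\min\{s\mu,2\}}{4K}\Big)^ke_0 .
$$

*Proof* See Appendix A. □

For $s=1/L$, the constant $c$ depends only on the line search parameters. If also $m=1$ and $\mu\le L$, point (iii) gives $O\big(r(L/\mu)\log(e_0/\varepsilon)\big)$ iterations for accuracy $\varepsilon$. An iteration here is one parallel round over the working sets.

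## 5 Choice of the working sets

### 5.1 Exact coverings and block designs

We begin with upper bounds on the efficiency.

**Proposition 5.1** *Let $\mathcal W$ be a nonempty family.*

(i) *If IP($m$) fails, then $\sigma(\mathcal W)=0$.*

(ii) *If all sets have at most $q$ elements, where $m<q\le n$, then $\sigma(\mathcal W)\le(q-m)/(n-m)$.*

(iii) *If all sets have more than $m$ elements and every $T$ lies in exactly one of them, then $\sigma(\mathcal W)\le1/r$.*

*Proof* Given $B$ and a nonempty set $J$ disjoint from it, consider the problem
$$
\min\ -\sum_{j\in J}x_j\qquad\text{subject to}\qquad x_i=\sum_{j\in J}x_j\quad(i\in B),
$$
with $0\le x_i\le|J|$ for $i\in B$ and $0\le x_i\le1$ otherwise. For $s=\infty$ we have $\Delta(0)=|J|$. A feasible move within $W$ leaves the objective unchanged if $B\not\subseteq W$. Otherwise it lowers the objective by at most $|W\cap J|$.

For (i), let $B\cup J$ be an uncovered set with $|J|=1$. For (ii), let $J=[n]\setminus B$. For (iii), take a set $B$ that lies in $r$ working sets. These sets are disjoint outside $B$, and we form $J$ by picking one index outside $B$ from each. □

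In this example, the version of `CoJac` that moves to the best trial point, started at $0$, needs at least $r/2$ iterations in case (iii) to halve the error. Proposition 4.3(ii), with $s=1/L$ and $L$ small, shows that $O(r)$ iterations suffice for fixed $m$. The dependence on the overlap is thus of the right order for every such family.

Recall that $\mathcal W$ is an $(m+1)$-design with blocks of size $q$ if all its sets have $q$ elements and every $T$ lies in the same number $\ell\ge1$ of them.

**Proposition 5.2** *Every $(m+1)$-design with blocks of size $q$ satisfies*
$$
\frac{q-1}{2n-q-1}\le\sigma(\mathcal W)\le\frac{q-1}{n-1}\quad(m=1),
$$
$$
\frac{q-m}{C_m(n-m)}\le\sigma(\mathcal W)\le\frac{q-m}{n-m}\quad(m\ge2).
$$

*Proof* By double counting, each $B$ lies in $\ell(n-m)/(q-m)$ blocks. The weights $\lambda_W=1/\ell$ therefore give $\rho\le(n-m)/(q-m)$. Now apply Propositions 4.2 and 5.1(ii). □

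The upper bounds also hold for the family of all $\binom nq$ sets of size $q$, and hence for any adaptive rule that selects $q$ variables. For $m=1$, a design loses less than a factor 2 against all such rules. When $\ell=1$ it has only $n(n-1)/(q(q-1))$ sets, which is the fewest that PIP allows. For $q=2$, our lower bound is weaker than the known value $1/(n-1)$ [12,14]; the gain comes with larger sets.

The order $q/n$ can also be reached, for fixed $m$, by merging the variables into groups, taking all unions of $m+1$ groups, and applying conformal decomposition to the merged variables. Proposition 4.2 needs no such structure.

The number and the size of the working sets do not determine the efficiency. The lines of a projective plane of order $p$ form a PIP family with $n=M=p^2+p+1$ and $q=r=p+1$, so that
$$
\frac1{2p+1}\le\sigma(\mathcal W)\le\frac1{p+1}.
$$
Now add one variable and pair it separately with each of the old ones. The number of sets only doubles and their maximum size is unchanged. By Proposition 5.1(iii), however, the efficiency drops to at most $1/(p^2+p+1)$.

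### 5.2 Sharpness of the constants

For one equation, the bound of Proposition 4.2 is attained.

**Proposition 5.3** *Let $m=1$.*

(i) *For every integer $p\ge2$ there is a PIP family with $\rho=(p+1)/2$ and $\sigma(\mathcal W)=1/(2\rho-1)$.*

(ii) *For every integer $r\ge3$ there is a PIP family with overlap $r$ and $\sigma(\mathcal W)\le1/(2r-4)$.*

*Proof* Split the indices into sets $P$ and $Q$ of equal size, and consider
$$
\min\ -\sum_{i\in P}x_i\qquad\text{subject to}\qquad\sum_{i\in P}x_i=\sum_{j\in Q}x_j,\quad 0\le x\le\mathbf 1.
$$
For $s=\infty$ we have $\Delta(0)=|P|$ and $\Delta_W(0)=\min\{|W\cap P|,|W\cap Q|\}$.

For (i), let $|P|=p$ and take the sets $P\cup\{j\}$, $j\in Q$, and $Q\cup\{i\}$, $i\in P$. Every pair lies in at least two sets and every index in $p+1$ sets. Weights $1/2$ thus give $\rho\le(p+1)/2$. Consequently
$$
\frac1p\le\frac1{2\rho-1}\le\sigma(\mathcal W)\le\frac1p .
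$$

For (ii), take disjoint groups $G_0,\dots,G_3$ of size $r-2$, with subscripts modulo 4. Put $P=G_0\cup G_2$ and $Q=G_1\cup G_3$. The working sets are $P$, $Q$, and $\{i\}\cup G_{a+1}$ for all $a$ and all $i\in G_a$. They satisfy PIP, and each index lies in $1+1+(r-2)=r$ of them. Finally, $\Delta_W(0)\le1$ for all of them, whereas $\Delta(0)=2r-4$. □

For several equations, some growth of the constant with $m$ is unavoidable.

**Proposition 5.4** *For all integers $m\ge2$ and $p\ge1$ there is a family satisfying IP($m$) with $\rho\le p+3m^2$ and $\sigma(\mathcal W)\le1/(mp)$. Hence $C_m$ in (3) cannot be replaced by a number smaller than $m$.*

*Proof* The indices are $H=\{h_1,\dots,h_m\}$ together with disjoint groups $Y_1,\dots,Y_m$ of size $p$, whose union is $Y$. Put $H_a=H\setminus\{h_a\}$ and $y_a=\sum_{i\in Y_a}x_i$. For $\eta\in(0,1)$, minimize $-\sum_ay_a$ subject to
$$
x_{h_a}=\sum_{a'\ne a}y_{a'}-\eta y_a,\qquad x_{h_a}\ge0\quad(a=1,\dots,m),\qquad0\le x_i\le1\quad(i\in Y).
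$$
For $s=\infty$ we have $\Delta(0)=mp$. We use four types of working sets:

(a) $H\cup Y_a$;

(b) $(H_a\cap H_{a'})\cup Y$, with $a\ne a'$;

(c) $H_a\cup(Y\setminus Y_a)$;

(d) $H_a\cup\{i\}\cup S$, with $i\in Y_a$ and $S\subseteq Y\setminus Y_a$.

Consider a feasible move from $0$ within one of these sets. For types (a) and (c), the $a$-th constraint forces $y=0$. For type (b), we get $y_{a'}\le\eta y_a$ and $y_a\le\eta y_{a'}$, and again $y=0$. For type (d), we get $\sum_{a'}y_{a'}=(1+\eta)y_a\le1+\eta$. Letting $\eta\to0$ yields $\sigma(\mathcal W)\le1/(mp)$.

Give weight 1 to the sets of types (a)–(c). Give a set of type (d) the weight $m\Pr(S)$, where $S$ contains each index of $Y\setminus Y_a$ independently with probability $1/m$. A set $T$ is covered by types (a)–(c) unless $T=H_a\cup\{i,j\}$ with $i\in Y_a$ and $j\in Y\setminus Y_a$. In that case the sets of type (d) containing $T$ have total weight $m\cdot(1/m)=1$.

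It remains to bound the weight of the sets that contain a given $B$. Types (a)–(c) contribute at most $m(m+3)/2\le2m^2$. Sets of type (d) with $i\in B$ contribute at most $m^2$. Sets of type (d) with $i\notin B$ contribute only if $B$ meets $Y$, and there are two cases.

- If $|B\cap Y|=1$, then $B\cap H=H_a$ determines $a$, and they contribute at most $p\cdot m\cdot m^{-1}=p$.
- If $|B\cap Y|\ge2$, they contribute at most $mp\cdot m\cdot m^{-2}=p$.

Thus $\rho\le p+3m^2$. The last assertion follows on letting $p\to\infty$. □

## 6 Conclusions

For one linear equation, the pairwise inclusion property yields more than convergence. The best working set always secures $1/(2r-1)$ of the full predicted decrease, and this is tight within a factor 2 for every family that covers each pair exactly once. A family should therefore be designed so that no variable lies in many sets. Block designs achieve this and can be fixed before the data are known.

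Two matters remain open. For $m\ge2$ we have only placed the best constant between $m$ and $C_m$, and we do not know whether it grows polynomially. Also, the lower bounds on the number of iterations concern the version of `CoJac` that moves to the best trial point. Step 2 permits combinations of several trial points, which may do better.

## Appendix A: Proofs of the convergence results

*Proof of Proposition 3.1* Fix $x\in\mathcal F$ and a set $W$, and put $d=d_W(x)$ and $g=-\nabla f(x)^Td$. The function $\theta\mapsto\psi_x(\theta d)$ attains its minimum over $[0,1]$ at $\theta=1$, so $g\ge\|d\|^2/s$. Since $\Delta_W(x)=g-\|d\|^2/(2s)$, we obtain

$$
\frac{\|d\|^2}{2s}\le\Delta_W(x)\le g.\tag{5}
$$

For $W\in\mathcal W$ and $0<\alpha\le\beta$, Assumption 1 gives
$$
f(x+\alpha d)-f(x)\le-\alpha g\,(1-Ls\alpha/2).
$$
The line search test is therefore passed when $\alpha\le2(1-\gamma)/(Ls)$. Moreover $\beta\ge\min\{1,\beta_u\}$, because $x+d\in\mathcal F$. The accepted step thus satisfies $\gamma\alpha\ge c$, and the decrease on $W$ is at least $cg\ge c\Delta_W(x)$. Step 2 completes the proof. □

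To prove Proposition 4.1 we need two lemmas. In both, $v_1,\dots,v_n\in\mathbb R^m$ have sum zero and are in *general position*, meaning that any $m$ of them are linearly independent.

For an index set $E$, let $V_E$ be the matrix with columns $v_i$, $i\in E$, and let $\operatorname{cone}(E)$ be the cone they generate. When $|E|=m-1$ we call $\operatorname{cone}(E)$ a *wall*. Define
$$
D(B)=|\det V_B|,\qquad Z=\sum_BD(B),\qquad\Phi(y)=\sum_{B:\ y\in\operatorname{cone}(B)}D(B).
$$

The first lemma is not new. By Gale duality it says that all regular triangulations of a point configuration have the same total volume (see [2]). Hajiaghayi [3] uses the same cancellation across walls for colorful choices. We include the short argument.

**Lemma A.1** *The function $\Phi$ takes a single value $N$ outside the union of the walls. In particular, $\Phi(-v_i)=N$ for every $i$.*

*Proof* The boundary of each $\operatorname{cone}(B)$ is a union of walls, so $\Phi$ is locally constant outside the walls. It therefore suffices to compare two points that lie in none of the hyperplanes spanned by $m-1$ of the vectors. By general position, distinct index sets span distinct hyperplanes. Join the two points by a polygonal path that crosses these hyperplanes transversally and one at a time.

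Suppose that the path crosses the span of $V_E$ at $y_0$. If $y_0\notin\operatorname{cone}(E)$, then $\Phi$ does not change. Otherwise $y_0$ is in the relative interior of $\operatorname{cone}(E)$, since it lies in no other hyperplane. The cones with $y_0$ on their boundary are then the cones of $E\cup\{j\}$, $j\notin E$. Near $y_0$, each of them coincides with the half-space containing $v_j$. Up to sign, the jump of $\Phi$ is
$$
\sum_{j\notin E}\det(V_E,v_j)=\det\Big(V_E,\sum_{j=1}^nv_j\Big)=0 .
$$

Finally, suppose that $-v_i\in\operatorname{cone}(E)$ with $|E|=m-1$. This gives a nontrivial linear relation among at most $m$ of the vectors, contrary to general position. So $-v_i$ lies in no wall. □

The second lemma is an auxiliary estimate, and we make no claim that its constant is optimal. The normalization in its proof is due to Lewis [6].

**Lemma A.2** *We have $Z\le C_mN$. In particular, $N>0$.*

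*Proof* An invertible linear map multiplies $Z$ and $N$ by the same factor. The function $G\mapsto\sum_i\|Gv_i\|$ is a norm on $m\times m$ matrices, so it has a minimizer subject to $\det G=1$. Apply this map to the vectors. The first-order condition then says that $\sum_iv_iv_i^T/\|v_i\|$ is a multiple of the identity. After rescaling, and with $\omega_i=\|v_i\|$ and $\hat v_i=v_i/\omega_i$, we have
$$
\sum_i\omega_i\hat v_i\hat v_i^T=I,\qquad\sum_i\omega_i=m,\qquad\sum_i\omega_i\hat v_i=0 .
$$

Put $\omega_B=\prod_{i\in B}\omega_i$ and $\nu(B)=\omega_B(\det\hat V_B)^2$, where $\hat V_B$ has columns $\hat v_i$, $i\in B$. The Cauchy–Binet formula gives, for real $\zeta_1,\dots,\zeta_n$,
$$
\sum_B\nu(B)\prod_{i\in B}(1+\zeta_i)=\det\Big(I+\sum_i\zeta_i\omega_i\hat v_i\hat v_i^T\Big).
$$
Hence $\nu$ is a probability distribution. Comparing the coefficients of $\zeta_i\zeta_j$, we also find

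$$
\sum_{B\ni i,j}\nu(B)=\omega_i\omega_j\big(1-(\hat v_i^T\hat v_j)^2\big)\qquad(i\ne j).\tag{6}
$$

Since $D(B)=\sqrt{\omega_B\,\nu(B)}$, the Cauchy–Schwarz inequality yields

$$
Z\le\Big(\sum_B\omega_B\Big)^{1/2}\le\sqrt{m^m/m!}.\tag{7}
$$

Next, integrate $\Phi$ against the standard Gaussian density, substituting $y=\hat V_B\xi$ in each cone. By Lemma A.1,
$$
N=\sum_B\nu(B)\int_{\mathbb R^m_+}\frac{e^{-\|\hat V_B\xi\|^2/2}}{(2\pi)^{m/2}}\,d\xi
=2^{-m}\,\mathbb E\exp\Big(-\sum_{i,j\in B,\ i<j}\xi_i\xi_j\,\hat v_i^T\hat v_j\Big).
$$
In the last expression $B$ has law $\nu$, and the $\xi_i$ are absolute values of independent standard normal variables, independent of $B$. We have $\mathbb E\,\xi_i\xi_j=2/\pi$ for $i\ne j$. By (6), the mean of the exponent is
$$
-\frac1\pi\sum_{i,j}\omega_i\omega_j\big(\hat v_i^T\hat v_j-(\hat v_i^T\hat v_j)^3\big)
=\frac1\pi\Big\|\sum_i\omega_i\,\hat v_i^{\otimes3}\Big\|^2-\frac1\pi\Big\|\sum_i\omega_i\hat v_i\Big\|^2 ,
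$$
where the terms with $i=j$ have been included because they vanish. The last norm is zero, so the mean is nonnegative. Jensen's inequality gives $N\ge2^{-m}$, and (7) concludes the proof. □

*Proof of Proposition 4.1* Let $v_i$ be $d_i$ times the $i$-th column of $A$. Then $\sum_iv_i=0$, and the first condition in (4) reads $\sum_it^W_iv_i=0$.

We may assume general position. Indeed, since $n>m$, each $\det V_B$ is a nonzero polynomial on the space of configurations with sum zero. Configurations in general position are therefore dense in that space. The required vectors $t^W$ lie in $[0,1]^n$, and all the conditions on them pass to limits.

By Cramer's rule, the vectors indexed by a set $T$ satisfy a linear relation, unique up to scaling, with nonzero coefficients $\pm D(T\setminus\{i\})$. Call $T$ *positive* if these coefficients all have the same sign. For a positive $T$ define
$$
z^T_i=\begin{cases}D(T\setminus\{i\})/N,&i\in T,\\0,&i\notin T,\end{cases}
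$$
so that $\sum_iz^T_iv_i=0$.

If $i\notin B$, then $B\cup\{i\}$ is positive exactly when $-v_i\in\operatorname{cone}(B)$. If $i\in B$, then $-v_i\notin\operatorname{cone}(B)$. Lemma A.1 now gives

$$
\sum_{T\text{ positive}}z^T_i=\frac{\Phi(-v_i)}N=1\qquad\text{for every }i.\tag{8}
$$

For $m=1$, this is the classical representation of a centered distribution as a mixture of centered two-point distributions [5, Chap. 14].

Take weights as in (2), put $\Lambda_T=\sum_{W\supseteq T}\lambda_W\ge1$, and define
$$
t^W=\sum_{T\subseteq W,\ T\text{ positive}}\frac{\lambda_W}{\Lambda_T}\,z^T .
$$
These vectors are nonnegative, vanish outside $W$, and satisfy $\sum_it^W_iv_i=0$. By (8), they sum to $\mathbf 1$. Furthermore,

$$
t^W_i\le\frac{\lambda_W}N\sum_{B\subseteq W:\ -v_i\in\operatorname{cone}(B)}D(B).\tag{9}
$$

Dropping the cone condition and using (2) and Lemma A.2, we obtain
$$
\sum_W\|t^W\|_\infty\le\frac1N\sum_BD(B)\sum_{W\supseteq B}\lambda_W\le\frac{\rho Z}N\le C_m\rho .
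$$
This settles the case $m\ge2$.

For $m=1$, let $P=\{i:v_i>0\}$ and $Q=\{j:v_j<0\}$. Then $N=\sum_{i\in P}|v_i|=\sum_{j\in Q}|v_j|$. Put
$$
p_W=\frac1N\sum_{i\in W\cap P}|v_i|,\qquad q_W=\frac1N\sum_{j\in W\cap Q}|v_j| .
$$
Both numbers lie in $[0,1]$, so (9) gives
$$
\|t^W\|_\infty\le\lambda_W\max\{p_W,q_W\}\le\lambda_W(p_W+q_W-p_Wq_W).
$$
By (2), we have $\sum_W\lambda_Wp_W\le\rho$ and $\sum_W\lambda_Wq_W\le\rho$, while
$$
\sum_W\lambda_Wp_Wq_W=\frac1{N^2}\sum_{i\in P}\sum_{j\in Q}|v_i||v_j|\,\Lambda_{\{i,j\}}\ge1 .
$$
Therefore $\sum_W\|t^W\|_\infty\le2\rho-1$. □

*Proof of Proposition 4.3* Propositions 3.1 and 4.2 give

$$
e_k-e_{k+1}\ge\frac cK\,\Delta(x^k).\tag{10}
$$

Point (i) follows by summing (10) and applying (5) with $W=[n]$.

Now let $f$ be convex, and let $x^*$ be a point of $X^*$ nearest to $x^k$. Evaluating the model at $\theta(x^*-x^k)$, we get

$$
\Delta(x^k)\ge\theta e_k-\frac{\theta^2}{2s}\operatorname{dist}(x^k,X^*)^2\qquad\text{for all }\theta\in[0,1].\tag{11}
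$$

For (ii), put $\bar e=\max\{e_0,R^2/s\}$ and choose $\theta=e_k/\bar e$. Then (11) gives $\Delta(x^k)\ge e_k^2/(2\bar e)$. As long as $e_{k+1}>0$, inequality (10) implies
$$
\frac1{e_{k+1}}\ge\frac1{e_k}+\frac{c}{2K\bar e},
$$
and the bound follows by summation.

For (iii), use $\operatorname{dist}(x^k,X^*)^2\le2e_k/\mu$ and choose $\theta=\min\{1,s\mu/2\}$. Then (11) gives $\Delta(x^k)\ge\theta e_k/2$, and (10) yields the stated contraction. □

## References

1. Beck, A.: The 2-coordinate descent method for solving double-sided simplex constrained minimization problems. J. Optim. Theory Appl. **162**, 892–919 (2014)
2. Gelfand, I.M., Kapranov, M.M., Zelevinsky, A.V.: Discriminants, Resultants, and Multidimensional Determinants. Birkhäuser, Boston (1994)
3. Hajiaghayi, M.: Exact Tverberg partitions and colorful Carathéodory in polynomial time. arXiv:2612.17339 (2026)
4. Hush, D., Scovel, C.: Polynomial-time decomposition algorithms for support vector machines. Mach. Learn. **51**, 51–71 (2003)
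5. Kallenberg, O.: Foundations of Modern Probability, 2nd edn. Springer, New York (2002)
6. Lewis, D.R.: Finite dimensional subspaces of $L_p$. Studia Math. **63**, 207–212 (1978)
7. List, N., Simon, H.U.: General polynomial time decomposition algorithms. J. Mach. Learn. Res. **8**, 303–321 (2007)
8. Liuzzi, G., Palagi, L., Piacentini, M.: On the convergence of a Jacobi-type algorithm for singly linearly-constrained problems subject to simple bounds. Optim. Lett. **5**, 347–362 (2011)
9. Manno, A., Palagi, L., Sagratella, S.: Parallel decomposition methods for linearly constrained problems subject to simple bound with application to the SVMs training. Comput. Optim. Appl. **71**, 115–145 (2018)
10. Necoara, I., Nesterov, Yu., Glineur, F.: Random block coordinate descent methods for linearly constrained optimization over networks. J. Optim. Theory Appl. **173**, 227–254 (2017)
11. Necoara, I., Patrascu, A.: A random coordinate descent algorithm for optimization problems with composite objective function and linear coupled constraints. Comput. Optim. Appl. **57**, 307–337 (2014)
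12. Ramesh, A.V., Mishkin, A., Schmidt, M., Zhou, Y., Lavington, J.W., She, J.: Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm. arXiv:2307.01169 (2023)
13. Rockafellar, R.T.: The elementary vectors of a subspace of $R^N$. In: Bose, R.C., Dowling, T.A. (eds.) Combinatorial Mathematics and Its Applications, pp. 104–127. University of North Carolina Press, Chapel Hill (1969)
14. Tseng, P., Yun, S.: Block-coordinate gradient descent method for linearly constrained nonsmooth separable optimization. J. Optim. Theory Appl. **140**, 513–535 (2009)
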